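# Tolerating More Than the Noise: Linear versus $n\log T$ Capacity in Recurrent Networks of Unreliable Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many random memories can a recurrent network of $n$ threshold neurons store if the neurons themselves err? We consider synchronous networks with arbitrary real weights in which every neuron misfires independently with probability $p$ at every step. Started from a random probe with error rate $\rho$, the network must be within $\epsilon n$ bits of the memory after $T$ steps, where $0<p<\epsilon<\rho<1/2$ are fixed. If $\epsilon<2p(1-p)$, capacity is at most linear in $n$, however large $T$ is. If $\epsilon$ exceeds a constant multiple of $p\log^2(1/p)$, capacity has exact order $n\log T$, provided that $T\to\infty$ and $\log T\le n^{1/50}$. In this setting the error tolerance therefore governs the rate of growth of capacity, and its critical value is determined to within logarithmic factors.**

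***Index Terms*—Associative memory, capacity, error tolerance, fault tolerance, noisy neuron, recall time.**

## I. Introduction

Can a network that is forgiven a few errors in recall store more than a linear number of random memories, even when its own neurons are unreliable? We show that it can. The answer depends on how the tolerated error compares with the noise in the neurons.

For the outer-product algorithm, tolerance has long been known to help. Exact recall limits $n$ neurons to the order of $n/\log n$ memories [3], [4]. A linear number can be stored if a small fraction of the bits may be wrong, as Hopfield [2] observed and Newman [5] proved (see [6] for recent work on the constant). For arbitrary weights, the arguments of Cover [7] and Gardner [8] give a linear limit on the number of random fixed points. Venkatesh [1] asked whether error tolerance lets any algorithm pass this limit, and showed that under his protocols it changes only the constant. The linear ceiling is often quoted as a general law for arbitrary patterns. The pairwise networks with exponentially many robust states in [9] and [10], for example, store structured patterns.

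The converse in [1] examines the first step taken from the memory itself, which is required to stay in the ball of radius $\epsilon n$. It does not apply if we ask only where a probe has arrived after $T$ steps. A network could use that time to extract information from the low-order digits of its weights.

One might expect any such gain to vanish in the presence of noise. If a fixed fraction of a neuron's inputs is flipped at each step, its weighted sum fluctuates by a fixed fraction of its typical size. It would seem that only a bounded number of digits of each weight can then matter, leaving $O(n^2)$ bits and $O(n)$ memories.

This conclusion holds for small tolerances and fails for larger ones. Let neurons misfire independently with probability $p$, let probes be random with error rate $\rho$, and fix $0<p<\epsilon<\rho<1/2$. We prove the following.

1. If $\epsilon<2p(1-p)$, no choice of weights and recall time stores more than a linear number of memories (Theorem 4.1).
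2. For every tolerance, capacity is at most a constant times $n\log(2T)$ (Theorems 4.3 and 5.1).
3. If $\epsilon$ is at least a certain absolute constant times $p\log^2(1/p)$, and $T\to\infty$ with $\log T\le n^{1/50}$, then a zero-diagonal network stores of the order of $n\log T$ memories (Theorem 4.4).

In the third case, $T=n$ gives capacity of order $n\log n$, and the longest times covered give $n^{1.02}$. There are no additional hidden units: neurons used for computation are counted among the $n$, and their errors are charged to the tolerance. To our knowledge, no superlinear lower bound for random memories in noisy pairwise threshold networks has been published. The network erases the probe before rebuilding the memory, so it does not meet the first-step requirement of [1], and the two results are consistent.

The closest precedent for the second statement is due to Fathollah Pour and Ashtiani [12]. They showed that Gaussian noise makes the sample complexity of recurrent sigmoid networks logarithmic in the sequence length. Bit flips have no density, and we need in addition to avoid losing a factor $\log n$. We use ideas of Halász [19], Tao and Vu [20], and Chang [21] for this purpose.

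The construction also draws on earlier ideas. Siegelmann [13] and Doron-Arad, Mehalel, and Mossel [14] store digits in the bias of a coin. We use von Neumann's bundles [11], the reliable memories of Taylor [15] and Kuznetsov [16] in their expander form [17], [26], and an iteration modeled on hard thresholding [18]. The difficulty is that a constant fraction of all $n^2$ weights must each yield of the order of $\log T$ digits through the noise, while nearly all the neurons hold incompressible data without self-feedback.

*Organization:* Section II defines the model and the recall protocol. Section III contains the technical lemmas, and Section IV proves the capacity theorems. Section V extends the converse to unrestricted recall times and to vanishing noise.

*On Notation:* We write $\mathbb B=\{-1,1\}$ and $[k]=\{1,\dots,k\}$, and set $\operatorname{sgn}0=1$. Hamming distance is $d(\cdot,\cdot)$, the componentwise product is $\odot$, and $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural unless marked, and $H(x)=-x\log x-(1-x)\log(1-x)$. The positive constants $c_1,c_2,\dots$, and those implied by $O(\cdot)$, are absolute. Terms $o(1)$ may depend on $p,\epsilon,\rho$. A *$p$-noise* is a vector of independent signs, each equal to $-1$ with probability $p$.

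## II. Error Tolerance: The Protocol

### A. Unreliable Neurons and Networks

A network is a map $F:\mathbb B^n\to\mathbb B^n$ with components
$$F_i(x)=\operatorname{sgn}\Big(\sum_j w_{ij}x_j-\theta_i\Big),$$
where the weights and thresholds are arbitrary real numbers. It is *zero-diagonal* if all $w_{ii}=0$. Our upper bounds allow any diagonal, and our constructions are zero-diagonal.

The neurons fail as in von Neumann's model [11]. The state evolves by
$$x(t+1)=F(x(t))\odot\xi(t+1),$$
where $\xi(1),\xi(2),\dots$ are independent $p$-noises. A component $-1$ of $\xi(t)$ is a *misfire*. No neuron is exempt, and there is no external clock or input.

### B. Noisy Recall Protocol

The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$. A *probe* for $u^\alpha$ is an initial state $x(0)=u^\alpha\odot\xi(0)$, where $\xi(0)$ is an independent $\rho$-noise. Except in Section V, the parameters
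$$0<p<\epsilon<\rho<1/2$$
are fixed. The recall time $T\ge1$ may depend on $n$.

**EVENT $\mathcal N_\epsilon(n,m,T)$ [Noisy Recall Protocol]:** *There is a network such that, for every $\alpha\in[m]$, the trajectory from a probe for $u^\alpha$ satisfies $d(x(T),u^\alpha)\le\epsilon n$ with probability at least $1/2$.*

The probability here is over the probe and the misfires, so the event is an attribute of the memories alone. It is preserved when memories are deleted.

Since $\rho>p$, a $\rho$-noise is the product of a $p$-noise and an independent noise. Hence every state, including the probe, has the form
$$x(t)=z\odot\xi,\qquad \xi\text{ a $p$-noise independent of }z. \tag{1}$$

### C. Capacity Functions

**Definition 2.1** (after [1]): A sequence $C(n)$ is a *lower capacity function* if, for each $\lambda>0$, $\mathbf P\{\mathcal N_\epsilon(n,m,T)\}\to1$ when $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if, for each $\lambda>0$, this probability tends to $0$ when $m\ge(1+\lambda)C(n)$. Capacity *has order* $\phi(n)$ if one positive multiple of $\phi$ is a lower capacity function and another is an upper capacity function.

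## III. Technical Preliminaries

### A. Known Results

The first lemma follows from the Schläfli–Cover bound [7].

**Lemma 3.1:** Affine threshold functions on $\mathbb R^D$ induce at most $\sum_{i\le D+1}\binom Mi$ dichotomies of $M$ points. This is at most $(M+1)^{D+1}$, and at most $(eM/D)^{D+1}$ if $M>D$.

**Lemma 3.2:** In (a) and (b), $G$ is a $k\times K$ matrix of independent uniform signs.

(a) [22] For fixed $v$, $\mathbf P\{\|Gv\|^2>2k\|v\|^2\}\le2e^{-c_1k}$. For $t>0$, $\mathbf P\{\|G\|>c_2(\sqrt k+\sqrt K+t)\}\le2e^{-t^2}$.

(b) (Restricted isometry [23].) Fix $0<\delta\le1/4$ and let $k\ge c_3\delta K\log(1/\delta)$. With probability tending to one as $K\to\infty$, every principal submatrix of $I-G^{\mathsf T}G/k$ of order at most $2\delta K$ has norm at most $1/30$.

(c) (Kashin's theorem; see [24].) For every $k$ there is a $k\times2k$ matrix $U$ of norm one such that each $z\in\mathbb R^k$ equals $Ua$ for some $a$ with $\|a\|_\infty\le c_4\|z\|/\sqrt k$.

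(d) (Expanders; see [17].) There are absolute constants $d_0$ and $\gamma_0>0$ such that, for all large $k$, some bipartite graph has $4k$ variables of degree $d_0$ and $2k$ checks of degree $2d_0$, and every set $S$ of at most $\gamma_0k$ variables has at least $\frac{15}{16}d_0|S|$ neighbors.

(e) (Poincaré–Miranda [25].) Let $\Gamma:[-1,1]^M\to\mathbb R^M$ be continuous. Suppose that, for each $j$, $\Gamma_j\le0$ on the face where the $j$th coordinate is $-1$, and $\Gamma_j\ge0$ on the opposite face. Then $\Gamma$ has a zero.

### B. A Neuron Seen Through Noise

A neuron with noisy inputs can be imitated by a function with a short description. The imitation must work around every center $z$, because the network chooses the centers.

**Lemma 3.3:** Let $n\ge2$, $0<p,\eta\le1/2$, and $L=p^{-1}\log(2/\eta)$. There is a family $\mathcal G$ of functions $\mathbb B^n\to\mathbb B$ with
$$\log|\mathcal G|=O\Big(n\log\frac1{p\eta}+L\min\{n,L\log n\}\Big) \tag{2}$$
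that has the following property. For every threshold function $f$ there is a random $g\in\mathcal G$ such that, for all $z\in\mathbb B^n$ and an independent $p$-noise $\xi$,
$$\mathbf P\{g(z\odot\xi)\ne f(z\odot\xi)\}\le3\eta .$$

*Proof:* Write $f(x)=\operatorname{sgn}(w\cdot x-\theta)$, with no vertex on the hyperplane.

*Step 1: choice of scale.* Let $\tau$ have density $(1-\cos t)/(\pi t^2)$, so that $\mathbf Ee^{i\tau y}=(1-|y|)_+$. Put
$$S(t)=\sum_j\sin^2(tw_j),\qquad q=\mathbf Ee^{-pS(\tau)}.$$
We have $|\mathbf Ee^{itw_j\xi_j}|^2=1-4p(1-p)\sin^2(tw_j)\le e^{-2p\sin^2(tw_j)}$. Hence $Y=w\cdot(z\odot\xi)-\theta$ satisfies
$$\mathbf P\{|Y|\le1/2\}\le2\mathbf E(1-|Y|)_+=2\mathbf Ee^{i\tau Y}\le2q .$$

Multiplying $(w,\theta)$ by $s>0$ leaves $f$ unchanged. The resulting $q$ is continuous in $s$ and tends to $1$ as $s\to0$. If $q=\eta$ for some $s$, use that scale. Otherwise $q>\eta$ at all scales, and we take $s$ so large that no vertex has $|w\cdot x-\theta|\le1/2$. In either case,
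$$q\ge\eta,\qquad \mathbf P\{|Y|\le1/2\}\le2\eta\quad\text{for all }z. \tag{3}$$
Since $e^{-pL}=\eta/2$, the set $E=\{t:S(t)\le L\}$ satisfies $\mathbf P\{\tau\in E\}\ge\eta/2$.

*Step 2: few generators.* Call $j$ *regular* if $\mathbf E[\sin^2(\tau w_j)\mid\tau\in E]\le1/4$. At most $4L$ indices are not regular. Let $J$ be a maximal set of regular indices such that every nontrivial $\{-1,0,1\}$-combination of $(w_j)_{j\in J}$ has absolute value at least $1/2$. Then
$$\frac\eta2e^{|J|/4}\le\mathbf E\exp\Big(\frac12\sum_{j\in J}\cos2\tau w_j\Big)\le\mathbf E\prod_{j\in J}\Big(\cosh\frac12+\sinh\frac12\,\cos2\tau w_j\Big)\le e^{|J|/8}.$$
The first inequality is Jensen's, conditionally on $\tau\in E$. The second is convexity of the exponential. For the third, expand the product. Every nonconstant term has frequency at least $1$ in absolute value and so has mean zero, and $\cosh\frac12\le e^{1/8}$.

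Thus $|J|\le8\log(2/\eta)\le4L$. By maximality, for each regular $j$ there are $A_{ji}\in\{-1,0,1\}$ with
$$\Big|w_j-\sum_{i\in J}A_{ji}w_i\Big|<\frac12. \tag{4}$$

*Step 3: rounding.* The density of $\tau$ is at most $\min\{1/(2\pi),\,2/(\pi t^2)\}$. So $|\tau|$ lies outside $[\eta/2,8/\eta]$ with probability at most $\eta/\pi<\eta/2$, and the symmetric set $E$ contains some $t$ in this interval. Put $\mu=\pi/t$ and write
$$w_j=\mu(a_j+e_j),\qquad a_j\in\mathbb Z,\quad|e_j|\le1/2.$$
From $\sin^2(\pi e_j)\ge4e_j^2$ we get $\sum_je_j^2\le L/4$.

Let $Q=4\sqrt L/\eta^2$. For regular $j$, the integer $r_j=a_j-\sum_{i\in J}A_{ji}a_i$ satisfies, by (4),
$$|r_j|\le\frac1{2\mu}+\frac{|J|+1}2\le\frac5\eta\le Q .$$
Round each regular $e_j$, independently and without bias, to an adjacent multiple $\gamma b_j$ of $\gamma=\eta^2/(7\sqrt n)$. By the Cauchy–Schwarz inequality, $\sum_j|b_j|\le nQ$.

Set $\hat w_j=\mu(a_j+\gamma b_j)$ for regular $j$ and $\hat w_j=w_j$ otherwise, and let $g(x)=\operatorname{sgn}(\hat w\cdot x-\theta)$. For each $x$, the variable $(\hat w-w)\cdot x$ has mean zero and variance at most $n\mu^2\gamma^2/4\le\eta^2/4$. Its absolute value therefore reaches $1/2$ with probability at most $\eta$. Together with (3), this gives the error bound $3\eta$.

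*Step 4: counting.* The set of regular indices, the matrix $A$, and the integer vectors $r$ and $b$ can be chosen in $\exp O(n\log(1/p\eta))$ ways. Given these, $g$ is an affine threshold function of $O(L)$ quantities: the nonregular coordinates of $x$, the sums $\sum_jA_{ji}x_j$ for $i\in J$, and $r\cdot x$ and $b\cdot x$. On the cube these quantities jointly take at most
$$\min\{2^n,\ 2^{4L}(2n+1)^{4L}(2nQ+1)^2\}=\exp O(\min\{n,L\log n\})$$
values. Let $\mathcal G$ consist of all functions obtainable in this way. Lemma 3.1 gives (2). ∎

### C. Storing Numbers in Firing Probabilities

In the next two lemmas neurons take the values $0$ and $1$. Since thresholds are allowed, this is only a change of notation.

Let $D\ge2$ be a power of two, and let $h_1,\dots,h_{D-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $D$. For $j=(j_1,\dots,j_4)\in[D-1]^4$ define the *address*
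$$\chi_j(a)=\prod_{s=1}^4\frac{1+h_{j_s}(a_s)}2\in\{0,1\},\qquad a\in[D]^4 .$$

**Lemma 3.4:** Let $p\le2^{-12}$ and $K\ge1$, and prescribe a number $g_j\in[1/4,3/4]$ for each $j\in[D-1]^4$. There is a single threshold function of $D^4+K$ inputs with the following property for every $j$. If its input is $(\chi_j,0,\dots,0)$ with each bit flipped independently with probability $p$, then its probability of firing is within $e^{-pK}$ of $g_j$.

*Proof:* Let $\Psi_j(a)=\prod_sh_{j_s}(a_s)$. For $\gamma\in[-1,1]^{(D-1)^4}$ put $w=16D^{-4}\sum_j\gamma_j\Psi_j$. Orthogonality gives
$$w\cdot\chi_j=\gamma_j,\qquad w\cdot\mathbf 1=0,\qquad\|w\|^2\le256 .$$
On input $(y,\zeta)$ let the neuron fire when
$$X=w\cdot y+\tfrac14\sum_{s=1}^K2^{-s}\zeta_s\ge0 .$$
At address $j$, the term $w\cdot y$ has mean $(1-2p)\gamma_j$ and variance at most $256p$. It is within $1/2$ of its mean with probability at least $3/4$.

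Let $\varphi$ be $0$ on $(-\infty,0]$, $1$ on $[2^{-K-3},\infty)$, and linear between. Let $\Gamma_j(\gamma)$ be $\mathbf E\varphi(X)$ at address $j$. Then $\Gamma_j$ is continuous, is at least $3/4$ when $\gamma_j=1$, and is at most $1/4$ when $\gamma_j=-1$. By Lemma 3.2(e), some $\gamma$ has $\Gamma_j(\gamma)=g_j$ for all $j$.

Distinct $\zeta$ give values of $X$ at least $2^{-K-2}$ apart. Conditioning on $y$, we get $\mathbf P\{0\le X\le2^{-K-3}\}\le(1-p)^K$. This bounds the difference between $\Gamma_j$ and the firing probability. ∎

### D. Holding a Word with Few Spare Neurons

A *line* is a real-valued input with an intended value $0$ (off) or $1$ (on). Its *error* is its distance from that value.

**Lemma 3.5:** There are absolute constants $p_0$ and $c_5$ such that, for fixed $p\le p_0$ and all large $K$, there is a zero-diagonal network of unreliable neurons, called a *cell*, with these properties.

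1. It has $K$ *display* neurons and at most $c_5Kp\log^2(1/p)$ others. It is driven by at most $2K$ data lines with errors at most $1/100$, and by control lines *clear*, *load*$_1$, *load*$_2$ with errors at most $1/(100K)$.
2. There is a set $\mathcal V\subset\{0,1\}^K$ containing $0$ and a fraction $1-o(1)$ of all words. Each $v\in\mathcal V$ has an associated setting $\beta(v)$ of the data lines.
3. There is a condition on the cell's misfires in a single step, called *quietness*, which fails with probability at most $e^{-\kappa K}$, where $\kappa=\kappa(p)>0$.
4. From any state, turn *clear* on for three steps. At later steps $t$ and $t+1$, present $\beta(v)$, with *load*$_1$ on at both steps and *load*$_2$ on at $t+1$. Otherwise keep the control lines off, and let the data lines have arbitrary intended values. If all steps from the clearing onward are quiet, then from time $t+2$ the display stays within distance $c_5pK$ of $v$.

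*Proof:* We use a parameter $k$ proportional to $K$, to be fixed below.

*Step 1: a store of constant rate.* The parity checks of the graph in Lemma 3.2(d) define a linear code of dimension at least $2k$. Fix a systematic linear encoding of $2k$ bits into it. Let $\Phi$ flip every variable for which more than half the checks are violated.

Suppose that $y$ differs from a codeword on a set $E$ with $|E|\le\gamma_0k/2$, and that $\Phi(y)$ differs from it on $E'$. We claim, as in [17], that $|E'|\le|E|/2$. This is clear if $E$ is empty. If it fails otherwise, choose $S\subset E'$ with $|E|/2<|S|\le|E|$. At least half the checks of each $i\in S$ contain a member of $E\setminus\{i\}$. By expansion, at most $d_0|E\cup S|/8\le d_0|E|/4$ edges lead from $E\cup S$ to checks having two or more neighbors in that set. So $d_0|S|/2\le d_0|E|/4$, a contradiction.

Each output of $\Phi$ depends on boundedly many variables. A layer of AND neurons, each serving one output, followed by a layer of OR neurons can therefore compute
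$$y(t+2)=\neg\,\textit{clear}\wedge\big(\Phi(y(t))\vee(\textit{data}\wedge\textit{load}_1)\big).$$
This *store* has $n_0=O(k)$ neurons. Suppose at most $2pn_0$ of them misfire in each step. In two steps the number $e$ of errors then becomes at most $e/2+4pn_0$. For small $p$, it stays below $8pn_0\le\gamma_0k/2$. So a cleared store holds the zero word, and after loading at $t$ and $t+1$ it holds the presented codeword from time $t+2$ on, always with $O(pk)$ errors.

*Step 2: a reference signal.* Let $G$ be a $k\times K$ sign matrix and put $\mathcal V=\{v:\|Gv\|^2\le2kK\}$. For $v\in\mathcal V$, Lemma 3.2(c) gives $Gv=Ua$ with $\|a\|_\infty\le\Lambda=c_4\sqrt{2K}$. Let $q=\lceil\log_2(1/p)\rceil$. Up to $\Lambda2^{-q}$ in each coordinate, $a$ equals
$$\Lambda\sum_{s=1}^q2^{-s}(b^{s,+}-b^{s,-}),\qquad b^{s,\pm}\in\{0,1\}^{2k}, \tag{5}$$
where all these words are zero if $v=0$. Give each of the $2q$ words its own store. The setting $\beta(v)$ consists of $v$ and the $2q$ codewords.

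Let $z$ be $U$ times the vector (5), evaluated on the bits actually present in the stores. It is a linear function of the neuron states. While the stores hold the words for $v$, the triangle inequality gives
$$\|z-Gv\|\le\Lambda2^{-q}\sqrt{2k}+2\Lambda\cdot O(\sqrt{pk})\le c_6\sqrt{pkK}. \tag{6}$$
The constant $c_6$ does not depend on $k$ or $G$.

Now put $\delta=\max\{4,1800c_6^2\}\,p$ and $k=\lceil c_3\delta K\log(1/\delta)\rceil$. By Lemma 3.2(a), (b) and Markov's inequality, we can choose $G$ to have the restricted isometry property while $\mathcal V$ has density $1-o(1)$. The stores use $O(qk)=O(Kp\log^2(1/p))$ neurons. For small $p$ there are at most $2K$ data lines.

*Step 3: the display.* The matrix $A=I-G^{\mathsf T}G/k$ has zero diagonal. For the display state $x$ let $\psi=Ax+G^{\mathsf T}z/k$. Display neuron $i$ fires when
$$\psi_i+\tfrac12\,\textit{data}_i+\tfrac12\,\textit{load}_2-3K\,\textit{clear}\ \ge\ \tfrac34 . \tag{7}$$
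Since $|\psi_i|\le K+O(\sqrt K)$ in every state, *clear* silences the display.

Suppose that $d(x,v)\le\delta K$ and that (6) holds. We have
$$\psi-v=A(x-v)+G^{\mathsf T}(z-Gv)/k .$$
Let $S$ be a set of $\lceil\delta K/2\rceil$ coordinates. The columns of $G$ indexed by $S$ have operator norm at most $\sqrt{2k}$, by restricted isometry. Hence
$$\|(\psi-v)_S\|\le\frac{\sqrt{\delta K}}{30}+c_6\sqrt{2pK}\le\frac{\sqrt{\delta K}}{15}<\frac{\sqrt{|S|}}8 .$$
So $|\psi_i-v_i|<1/8$ for all but at most $\delta K/2$ indices. Line errors contribute less than $1/8$ to (7). With *clear* off, (7) therefore computes $v_i\vee(\textit{data}_i\wedge\textit{load}_2)$ at all but $\delta K/2$ indices.

Call a step quiet if at most a fraction $2p$ of the display, and of each store, misfires. Hoeffding's inequality gives property 3. A quiet step adds at most $2pK\le\delta K/2$ display errors, so the bound $\delta K$ is maintained. By induction, the display and the stores both represent $0$ from the end of the clearing through time $t+1$, and both represent $v$ from time $t+2$ on. ∎

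## IV. Error Tolerance: Capacities

### A. Tolerance Below Twice the Noise

**Theorem 4.1:** Let $\epsilon<2p(1-p)$, so that $\epsilon_1=(\epsilon-p)/(1-2p)<p$. Let $\beta>1$ be the unique solution of
$$\frac{1+\log\beta}{\beta}=H(p)-H(\epsilon_1).$$
Then $\beta n$ is an upper capacity function, for every choice of recall times $T=T(n)$.

*Proof:* It suffices to consider $m=\lceil\beta'n\rceil$ with $\beta'>\beta$ fixed. Choose $\epsilon_0\in(\epsilon_1,p)$ with $(1+\log\beta')/\beta'<H(p)-H(\epsilon_0)$.

Suppose that $F$ recalls the memories, and put
$$Y_\alpha=\{y:d(F(y),u^\alpha)\le\epsilon_0n\}.$$
If $x(T-1)\notin Y_\alpha$, the expected distance from $x(T)$ to $u^\alpha$ is at least $(p+(1-2p)\epsilon_0)n$, and $p+(1-2p)\epsilon_0>\epsilon$. Recall then has probability $o(1)$ by Hoeffding's inequality. So $\mathbf P\{x(T-1)\in Y_\alpha\}\ge1/3$ for large $n$.

By (1), some fixed $z$ has $\mathbf P\{z\odot\xi\in Y_\alpha\}\ge1/3$. With probability $1-o(1)$, the number of flips in $\xi$ is within $n^{2/3}$ of $pn$, and each such value of $\xi$ has probability at most $e^{-(H(p)-o(1))n}$. Therefore
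$$|Y_\alpha|\ge e^{(H(p)-o(1))n}. \tag{8}$$

Call two $m$-tuples $(u^\alpha)$ and $(y^\alpha)$ *compatible* if some network maps each $y^\alpha$ to within $\epsilon_0n$ of $u^\alpha$. By Lemma 3.1, applied to each neuron, a given $(y^\alpha)$ is compatible with at most $(em/n)^{n(n+1)}e^{H(\epsilon_0)nm}$ tuples of memories. By (8), a recallable tuple of memories is compatible with at least $e^{(H(p)-o(1))nm}$ tuples $(y^\alpha)$. There are $2^{nm}$ tuples of each kind, so double counting gives
$$\mathbf P\{\mathcal N_\epsilon(n,m,T)\}\le\exp\Big(n(n+1)\log\frac{em}n-\big(H(p)-H(\epsilon_0)-o(1)\big)nm\Big)\to0 .\qquad∎$$

A matching linear lower bound comes from the outer-product algorithm. The argument is a routine adaptation of those in [4], [5].

**Proposition 4.2:** If $\log T\le\sqrt n$, then $an$ is a lower capacity function for some $a=a(p,\epsilon,\rho)>0$.

*Proof:* Let $\sigma=(1-2\rho)/4$, take $\delta\le\min\{\sigma,\epsilon-p\}/2$, and let $m=\lfloor an\rfloor$ with $a\le\sigma$. Let $V$ have the memories as rows. Use the weights $W=V^{\mathsf T}V-mI$ and zero thresholds.

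By Lemma 3.2(a) and a union bound, with high probability $\|V\|^2=O(n)$, and every set of at most $\delta n$ columns has squared norm $O(m+H(\delta)n)$. Let $V'$ be $V$ without the row $u=u^\alpha$. Except with probability exponentially small in $n$, we have $\|V'(u\odot\xi(t))\|^2\le2mn$, and the fraction of flips in $\xi(t)$ exceeds its mean by at most $\delta$. These failure probabilities sum to $o(1)$ over all $\alpha$ and $0\le t\le T$. By Markov's inequality it suffices to prove recall when none of them occurs.

Suppose $x=z\odot\xi(t)$ with $d(z,u)\le\delta n$, as is true at $t=0$. Then $u\cdot x\ge2\sigma n$ and
$$Wx=(u\cdot x)u-mx+V'^{\mathsf T}V'x.$$
So $F_i(x)=u_i$ unless $|(V'^{\mathsf T}V'x)_i|\ge\sigma n$. As $x$ differs from $u\odot\xi(t)$ in at most $\delta n$ places, the number of exceptions is at most
$$\frac{\|V\|^2\|V'x\|^2}{\sigma^2n^2}=O\big(\sigma^{-2}(a+\delta H(\delta))n\big).$$
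This is at most $\delta n$ if first $\delta$ and then $a$ are small enough. By induction, $d(x(t),u)\le(p+2\delta)n\le\epsilon n$ for $1\le t\le T$. ∎

### B. A Ceiling for Every Tolerance

**Theorem 4.3:** Let $\Delta=\rho-\epsilon$ and $\log T\le\sqrt n$. Then
$$\frac{c_7}{\Delta^2}\,n\log\frac T{p\Delta}$$
is an upper capacity function.

*Proof:* Let $m$ be this quantity rounded up. Put $\eta=n/(mT)\le1/2$, and take $\mathcal G$ from Lemma 3.3. For each memory draw an independent probe and an independent sequence of misfires.

Suppose the memories are recalled by a network $F$. Independently of the trajectories, draw an imitation $g_i\in\mathcal G$ of each neuron $F_i$. Call $(i,\alpha,t)$, with $0\le t<T$, a *discrepancy* if $g_i$ and $F_i$ disagree at the state $x^\alpha(t)$.

By (1) and Lemma 3.3, the expected number of discrepancies is at most $3\eta nmT=3n^2$. So there are at most $18n^2$ with probability at least $5/6$. The expected number of failed recalls is at most $m/2$, so at least $m/4$ recalls succeed with probability at least $1/3$. Both statements hold with probability at least $1/6$.

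A *description* consists of $n$ members of $\mathcal G$ and a set of at most $18n^2$ triples $(i,\alpha,t)$. The number of descriptions is at most
$$|\mathcal G|^n\,\eta^{-18n^2}(1+\eta)^{nmT}\le|\mathcal G|^n\,\eta^{-18n^2}e^{n^2}.$$
Given the probes and misfires, any description generates $m$ trajectories: apply the $g_i$, reverse their outputs at the listed triples, and apply the misfires. The imitations of $F$, together with their discrepancies, generate the true trajectories.

Now fix a description, with the memories again random. The final states it generates depend only on the probes and misfires. Given those, the memory components are independent, and each differs from any prescribed sign with probability at least $\rho$. By Hoeffding's inequality, each memory is within $\epsilon n$ of its final state with conditional probability at most $e^{-2\Delta^2n}$. So this happens for at least $m/4$ memories with probability at most $2^me^{-\Delta^2nm/2}$.

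Summing over descriptions,
$$\mathbf P\{\mathcal N_\epsilon(n,m,T)\}\le6\exp\Big(n\log|\mathcal G|+18n^2\log\frac e\eta+m\log2-\frac{\Delta^2nm}2\Big). \tag{9}$$

By the choice of $m$,
$$\log\frac1{p\eta}\le\log(2c_7)+3\log\frac T{p\Delta}.$$
For large $n$ it follows that
$$p^{-2}\log(2/\eta)\log n\le n, \tag{10}$$
and then (2) gives $\log|\mathcal G|=O(n\log(1/p\eta))$. The negative term in (9) has size at least $\frac12c_7n^2\log(T/p\Delta)$, and $T/p\Delta\ge4$. For a sufficiently large absolute $c_7$, the exponent tends to $-\infty$. ∎

### C. Tolerance Above the Noise by Logarithmic Factors

**Theorem 4.4:** Let $\epsilon\ge c_8\,p\log^2(1/p)$, and let $T\to\infty$ with $\log T\le n^{1/50}$. Then $c_9\epsilon^2n\log T$ is a lower capacity function.

The network can be taken zero-diagonal. For each memory, with probability $1-o(1)$ uniformly over the stored memories, its trajectory remains within $\epsilon n$ of that memory at all times
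$$T\le t\le T^*=\exp\big(\tfrac12\min\{T,n\}^{1/40}\big).$$

*Remark:* The holding time $T^*$ eventually exceeds every fixed power of $T$. Some limit is unavoidable, since misfires eventually carry the network to every state.

*Proof:* The network identifies the probe in its first step and converts its index into an address. It then recovers the memory from the binary digits of firing probabilities at that address, and writes it into cells. We use $0/1$ states except where indicated. Since $\epsilon<1/2$, a large $c_8$ forces $p$ to be small enough for Lemmas 3.4 and 3.5.

*Step 1: layout.* Put
$$K=\lfloor\min\{T,n\}^{1/20}\rfloor,\qquad b=\lfloor\tfrac1{10}\log_2T\rfloor,\qquad M=\lceil\epsilon K^3/20\rceil,\qquad R=\lceil40/\epsilon\rceil .$$
Then $K\to\infty$, $\log T=o(\sqrt K)$, and $\log T^*\le\sqrt K$. Let $D$ be the largest power of two with $D^4\le\epsilon n/20$. Index the memories by pairs
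$$(j,l)\in[D-1]^4\times[\lfloor b/R\rfloor].$$
For large $n$ there are at least $c_9\epsilon^2n\log T$ such pairs.

The network has a *controller* of $o(n)$ neurons, $D^4$ *address* neurons, and $K$ *dither* neurons whose intended output is always $0$. The remaining neurons form as many *groups* as will fit, leaving $O(K^3)=o(n)$ unused. A group consists of:

- $K^2$ cells from Lemma 3.5;
- $M$ *archive* neurons and $M$ *relay* neurons;
- a *reader* of $O(K^2)$ neurons.

For large $c_8$, the neurons outside the displays number at most
$$\Big(\frac\epsilon{20}+\frac\epsilon{10}+c_5p\log^2\frac1p+o(1)\Big)n\le\frac{\epsilon n}3 . \tag{11}$$

The cells cut each memory into at least $n^{0.9}$ independent blocks of $K$ bits. By Hoeffding's inequality, with high probability every memory has at most a fraction $\epsilon/10$ of its blocks outside $\mathcal V$. We store $0$ in place of each such block.

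*Step 2: reliable logic.* The controller and the readers simulate circuits of threshold gates with integer weights and half-integer thresholds. Each gate is replaced by a *bundle* of neurons that all compute it. A bundle with mean activity $\bar x$ is read as the line $(\bar x-p)/(1-2p)$. This affine expression is absorbed into the weights and threshold of the receiving neuron. A neuron reading its own bundle omits itself from the mean, which keeps the diagonal zero.

The controller will have $O(n^{0.27})$ gates, each of total absolute weight $O(n^{0.27})$. Give its bundles $\lceil n^{0.6}\rceil$ neurons. Except with probability at most $2nT^*\exp(-2n^{0.04})=o(1)$, the fraction of misfires in each bundle is within $n^{-0.28}$ of $p$ at all times $1\le t\le T^*$. A bundle that has computed its gate correctly then gives a line with error $O(n^{-0.28})$. These errors change each weighted sum by $o(1)$, so the simulation is exact once correctly started. They are also below the allowance $1/(100K)$ of Lemma 3.5.

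A reader will have $O(K)$ gates, with bundles of $K$ neurons. Apart from the sampling gate of Step 4, each has at most three logical inputs, with weights of absolute value at most two. Each also has an overriding input of weight $-20$ from the controller's line *clear*. If every misfire fraction is within $10^{-3}$ of $p$, the reader operates exactly after clearing, and its lines have errors below $1/100$.

*Step 3: start and identification.* At time $0$ the controller's neurons contain only bits of the probe. One of its gates, the *sentinel*, has constant output $1$. Except with probability exponentially small in $n^{0.6}$, the sentinel's line has value at most $2/3$ at time $0$. At later times its value is $1+O(n^{-0.28})$.

A *start* gate fires when this line is below $3/4$, and so is on at time $1$ only. Every other controller gate, except the sentinel and the detectors below, receives an inhibition equal to a large multiple of $n^{0.27}$ times $(1-\textit{sentinel})$. These gates are thereby reset to $0$ at time $1$, and the inhibition is $o(1)$ afterward.

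For each $s\in[4]$, $i\in[D-1]$, and $l$, a *detector* gate tests, in the $\pm1$ notation, whether
$$\sum_{j:\,j_s=i}\ \sum_{a\in\mathcal D}u_a^{(j,l)}x_a\ \ge\ \tfrac12(1-2\rho)|\mathcal D| .$$
Here $\mathcal D$ is the set of display neurons, and $|\mathcal D|\ge n/2$. Detectors read these neurons directly and exactly, so the weight limit of Step 2 is not needed for them.

At time $0$, the probed memory, if it occurs in the sum, contributes $(1-2\rho)|\mathcal D|$ to within $n^{0.9}$. Given the probe, the other memories contribute a sum of at most $n^{7/4}$ independent uniform signs, which is at most $n^{0.9}$ in absolute value. These statements fail with probability $O(\exp(-n^{0.05}/2))$.

Sum the failure probabilities over all detectors and memories and apply Markov's inequality. With high probability the memories are such that, for each of them, the sentinel and all detectors work correctly with conditional probability at least $1-1/n$.

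Each detector feeds a latch that computes $\textit{latch}\vee(\textit{detector}\wedge\textit{start})$. From time $2$ on, the latches that are on are exactly the four with indices $(s,j_s,l)$, where $(j,l)$ is the probed memory. OR gates over the latches provide a line for each value of $l$, and lines carrying $(1+h_{j_s}(a))/2$ for all $s$ and $a\in[D]$. Each address neuron is the AND of four of these lines. After a bounded delay, the address neurons thus show $\chi_j$, with fresh noise at every step. This part of the controller has $O(Db)=O(n^{0.27})$ gates.

*Step 4: the archive.* Each archive neuron reads the address and dither neurons as in Lemma 3.4. The $i$th relay of a group computes the AND of the $i$th archive neuron and a controller line $\textit{select}_i$. The reader's *sampling gate* reads the relays directly. It fires when more than $\nu$ of them are on, where $\nu$ is a mode of the binomial distribution with parameters $M-1$ and $p$.

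Suppose that only $\textit{select}_i$ is on, and that archive neuron $i$ has firing probability $g$ before its own misfire. Relay $i$ is then on with probability $2p(1-p)+(1-2p)^2g$. The other relays are on independently with probability $p$. So the sampling gate fires with probability
$$P=P_0+P_1g,\qquad \frac1{2M}\le\frac{(1-2p)^2}{M}\le P_1\le1,$$
where $P_0$ and $P_1$ depend only on $M$ and $p$.

Let $\sigma=\lceil\log_2(8M)\rceil$. As $g$ ranges over $[1/4,3/4]$, $P$ covers a dyadic interval of length $2^{-\sigma}$. Divide it into $2^b$ equal subintervals, one for each string of $b$ bits. By Lemma 3.4, we may prescribe a string for each archive neuron at each address, and bring $P$ within $e^{-pK}$ of the midpoint of the corresponding subinterval. For large $n$, $e^{-pK}<2^{-\sigma-b-2}$.

Let $N$ be the least power of two with $N\ge K4^{\sigma+b+2}$. The mean of $N$ independent samples is within $2^{-\sigma-b-2}$ of $P$, except with probability $2e^{-2K}$. Its binary digits in positions $\sigma+1,\dots,\sigma+b$ are then exactly the prescribed string.

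For one memory, the settings $\beta(v)$ of all the cells in a group contain at most $2K^3\le MR$ bits. For the memory $(j,l)$, place these bits in positions $(l-1)R+1,\dots,lR$ of the group's $M$ strings at address $j$. Different memories use different positions or different addresses. Filling the unused positions with zeros now determines the archive weights.

*Step 5: the program.* Time is divided into *ticks* of $K$ steps by a ring of $K$ gates, around which the start pulse circulates. A reader consists of its sampling gate, a latch for the sample, a counter of $1+\log_2N=O(\log T)$ bits, a selector for one digit of the counter, and a register of at most $2K$ bits. The register drives the data lines of all cells in the group.

A stored bit $y$ is held by a gate computing the majority of $y$, *set*, and the negation of *reset*. The remaining logic has $O(K)$ gates and depth $O(\log T)=o(K)$, so it settles within a tick. The clock pulse enables *set* and *reset* once per tick.

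The controller first applies *clear* to all readers and cells. It then takes the $K^2$ cells in turn, in all groups simultaneously. For each data bit of the current cell it does the following.

1. Select the archive neuron holding that bit, zero the counter, and wait one tick.
2. Add one sample to the counter in each of $N$ ticks.
3. Copy the appropriate digit of the counter to the register. The digit is determined by the instruction and by $l$.

When the register is complete, the controller pulses the load lines of that cell as in Lemma 3.5. After the last cell it halts with all clear and load lines off.

This program has $O(K^3)$ instructions. One latch per instruction, a counter up to $N$, and AND and OR gates for the output lines implement it with $O(K^3)=O(n^{0.15})$ gates. Since $N=O(K^74^b)$, its running time is
$$O(K^3\cdot N\cdot K)=O(K^{11}4^b)=O(T^{3/4}),$$
which is less than $T$ for large $n$.

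*Step 6: probability of success.* Fix a memory. Define the *nominal* samples as those that the misfires would produce if all controller lines had their intended values. Nominal samples in different ticks depend on disjoint sets of misfires, so they are independent.

Call a group *good* if all its nominal sample means have the accuracy required in Step 4 and, up to time $T^*$, its reader bundles meet the condition of Step 2 and all steps of its cells are quiet. For some $\kappa'=\kappa'(p)>0$, a group fails to be good with probability
$$O(K^3T^*e^{-\kappa'K})=o(1).$$
By Markov's inequality, with probability $1-o(1)$ at most a fraction $\epsilon/10$ of the groups are not good. No independence between groups is needed.

With probability $1-o(1)$ the controller also starts and runs correctly. Groups do not feed one another, and the latches ignore the detectors after time $1$, so a faulty group harms nothing else. Induction on time now shows that the samples taken equal the nominal ones, and that every good group loads the correct blocks by time $T$. Lemma 3.5 holds them in place until $T^*$.

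Count as wrong every neuron outside the displays, every block outside $\mathcal V$, and every display in a group that is not good. By (11), for large $c_8$ and all $T\le t\le T^*$,
$$d(x(t),u^{(j,l)})\le\Big(\frac\epsilon3+\frac\epsilon{10}+\frac\epsilon{10}+c_5p\Big)n\le\epsilon n .\qquad∎$$

Combining the four results of this section gives the following.

**Corollary 4.5:** Fix $0<p<\epsilon<\rho<1/2$, and let $T\to\infty$ with $\log T\le n^{1/50}$. Under the noisy recall protocol, capacity has order
$$\begin{cases}n&\text{if }\epsilon<2p(1-p),\\[2pt] n\log T&\text{if }\epsilon\ge c_8\,p\log^2(1/p).\end{cases}$$
This holds whether or not self-feedback is permitted. In the second case the constants in both bounds can be chosen independent of $p$.

## V. Extensions

The converse does not require a short recall time or a fixed noise level.

**Theorem 5.1:** (a) For fixed $0<p<\epsilon<\rho<1/2$ there is a constant $C=C(p,\epsilon,\rho)$ such that $Cn\log(2T)$ is an upper capacity function for every sequence $T(n)\ge1$.

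(b) For fixed $\epsilon<\rho$, the conclusion of Theorem 4.3 holds when $p$ depends on $n$, provided that $n^{-1/3}\le p<\epsilon$ and $\log T\le n^{1/4}$.

*Proof:* Inequality (9) holds whenever $\eta=n/(mT)\le1/2$.

For (a), the bound (2) always gives $\log|\mathcal G|=O(np^{-1}\log(2/\eta))$. With $m=\lceil Cn\log(2T)\rceil$ we have $\log(2/\eta)\le\log(2C)+2\log(2T)$. The negative term in (9) therefore dominates for large $C$.

For (b), the left side of (10) is at most a constant times $n^{2/3}n^{1/4}\log n$. So (10) holds for large $n$, and the rest of the proof is unchanged. ∎

In particular, a misfire probability as small as $n^{-1/3}$ limits capacity to a constant times $n\log n$ when recall takes polynomial time.

## VI. Conclusions

For unreliable neurons and random probes, error tolerance can change the rate of growth of capacity. Below $2p(1-p)$, the last step of recall must map a whole cloud of noisy states into a smaller ball, and a layer of threshold gates can do so for only linearly many random memories. Above a constant multiple of $p\log^2(1/p)$, the tolerated errors pay for the neurons that keep a recalled word stable. The network then has time to measure its own weights. For $T\to\infty$ with $\log T\le n^{1/50}$, it recovers of the order of $\log T$ bits per weight, and no network does better by more than a constant factor.

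We have not determined the behavior between these two tolerances, nor whether the order $n\log T$ is attained when $\log T$ exceeds $n^{1/50}$. The weights of Theorem 4.4 are asymmetric, are calibrated to the value of $p$, and come from an existence argument. Whether a local learning rule can achieve the same order is a further question.
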